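\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{stmaryrd}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Null}{null}
\DeclareMathOperator{\Range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof for inexact two-level methods]{A short proof of a convergence estimate for two-level methods with general coarse solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two-level methods for symmetric positive definite systems are often run with an approximate, possibly nonlinear, coarse solver. X.~Xu bounded the energy-norm error of the symmetric two-level method when the local smoother is convergent, the smoothing and coarse spaces together span the whole space, and the Galerkin coarse system is solved to relative accuracy $\varepsilon<1$ in its energy norm. We give a short, self-contained proof of this estimate. The main step is one application of Pythagoras' theorem: the error after an inexact correction is a convex combination, with weights $1-\varepsilon$ and $\varepsilon$, of the error after the exact correction and a vector no longer than the error before the correction. Under the same assumptions, this gives the contraction factor $1-(1-\varepsilon)/K_{\rm TL}<1$, where $1-1/K_{\rm TL}$ is the factor of the exact method. If the smoothing space is a proper subspace, this factor never exceeds Xu's, and it cannot be lowered when, in addition, the local problem is solved exactly.
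\end{abstract}

\maketitle

\section{Introduction}

A two-level method combines a smoothing process with a correction from a coarse space, and it is the building block of multigrid and hierarchical basis methods. We study such methods for the linear system
\begin{equation}\label{system}
A\mathbf{u}=\mathbf{f},
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD). Smoothing acts in the range of a matrix $S$, and the coarse space is the range of a matrix $P$. Throughout, the two spaces together span $\mathbb{R}^{n}$, the local smoother is convergent in the energy norm, and postsmoothing is the adjoint of presmoothing. If the Galerkin coarse system is solved exactly, the convergence factor equals $1-1/K_{\rm TL}$, with $K_{\rm TL}$ as in~\eqref{K-TL} below. This identity is due to Falgout, Vassilevski, and Zikatanov~\cite[Theorem~4.1]{FVZ2005}; see also~\cite{XZ2002}.

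Large coarse systems are usually solved approximately. Coarse solvers represented by an SPD matrix are treated in~\cite{Notay2007,XuZhang,XuTLHB}. Xu~\cite[Theorem~3.5]{Xu2021} allowed arbitrary coarse solvers with relative error at most $\varepsilon<1$ in the coarse energy norm. He proved that one cycle reduces the energy norm of the error by at least the factor
\begin{equation}\label{sigma}
\sigma_{\rm ITL}=\begin{cases}
1-\frac{1}{K_{\rm TL}}+\varepsilon(1-\mu_{\rm TL}) & \text{if $S^{T}AP$ has full column rank},\\[2pt]
1-\frac{1}{K_{\rm TL}}+\varepsilon & \text{otherwise},
\end{cases}
\end{equation}
where $\mu_{\rm TL}$ is the eigenvalue in~\eqref{mu}. His proof estimates the distance between the inexact and exact iterates. It passes through matrix square roots to an eigenvalue, evaluates that eigenvalue in a separate lemma, and then invokes the identity of~\cite{FVZ2005}. Vacek, Carson, and Soodhalter~\cite{VCS} use the same comparison of iterates for V-cycles, under a different accuracy condition.

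In this paper, we compare the inexact error with $1-\varepsilon$ times the exact error instead. Before postsmoothing, the difference is a sum of two orthogonal vectors, and Pythagoras' theorem bounds it at once. Under Xu's assumptions, this gives the factor
\begin{equation}\label{sigmahat}
\widehat{\sigma}=(1-\varepsilon)\bigg(1-\frac{1}{K_{\rm TL}}\bigg)+\varepsilon\|T\|_{A}^{2}\leq 1-\frac{1-\varepsilon}{K_{\rm TL}},
\end{equation}
where $T$ is the error propagation matrix of presmoothing. The derivation of~\eqref{sigmahat} involves no matrix square root, no eigenvalue, and no case distinction. It does not quote the identity of~\cite{FVZ2005} either, since the one inequality that we need from it takes a few lines to prove. A second use of Pythagoras' theorem shows that $\widehat{\sigma}\leq\sigma_{\rm ITL}$, and only this comparison involves $\mu_{\rm TL}$. Unlike $\sigma_{\rm ITL}$, the factor $\widehat{\sigma}$ is below one for every $\varepsilon<1$.

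We do not claim the form of~\eqref{sigmahat} as new. Bounds of this form are known for linear SPD coarse solvers~\cite{Notay2007,XuZhang}. Related recursions, which interpolate between the two-grid factor and one, occur in the analysis of the nonlinear AMLI-cycle by Hu, Vassilevski, and Xu~\cite[Section~3.4]{HVX2013}; see also Notay and Vassilevski~\cite{NV2008}. The closest precursor of our argument is the treatment of the method \emph{without} postsmoothing in~\cite[Theorem~3.7]{Xu2021} and~\cite[Theorem~4.1]{Xu2022}. There, the squared norm of the error is bounded by a convex combination with weights $1-\varepsilon^{2}$ and $\varepsilon^{2}$. We split the error vector itself, in the manner of averaged mappings~\cite{BBR1978}, so that the splitting can be passed through the postsmoother. Our contribution is this proof, together with the observation that~\eqref{sigmahat} implies both cases of~\eqref{sigma}.

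Section~\ref{sec:pre} describes the algorithm and states Xu's theorem. Section~\ref{sec:conv} proves it and recovers the companion estimates of~\cite{Xu2021} for two-grid methods and for methods without postsmoothing. Section~\ref{sec:ex} discusses sharpness and randomized solvers, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

This section fixes the setting, which is that of~\cite{Xu2021}. We use the following notation.

\begin{itemize}
\item[--] For an SPD matrix $X$, we write $\langle\mathbf{v},\mathbf{w}\rangle_{X}=\mathbf{v}^{T}X\mathbf{w}$, and $\|\cdot\|_{X}$ is the associated vector or operator norm.
\item[--] $B^{*}=A^{-1}B^{T}A$ is the adjoint of $B\in\mathbb{R}^{n\times n}$ for $\langle\cdot,\cdot\rangle_{A}$, so that $\|B^{*}\|_{A}=\|B\|_{A}$.
\item[--] $\lambda_{\min}(\cdot)$ is the least eigenvalue of a matrix with real spectrum, and $\lambda_{\min}^{+}(\cdot)$ is its least positive eigenvalue.
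\end{itemize}

\subsection{Two-level methods}\label{subsec:TL}

The following assumptions are in force throughout.

\begin{itemize}
\item $S\in\mathbb{R}^{n\times n_{\rm s}}$ and $P\in\mathbb{R}^{n\times n_{\rm c}}$ have full column rank, $n_{\rm s}\leq n$, $n_{\rm c}<n$, and $\rank(S\,\ P)=n$. We set $A_{\rm s}=S^{T}AS$ and $A_{\rm c}=P^{T}AP$.
\item $M_{\rm s}\in\mathbb{R}^{n_{\rm s}\times n_{\rm s}}$ is nonsingular, and $M_{\rm s}+M_{\rm s}^{T}-A_{\rm s}$ is SPD.
\item The coarse solvers $\mathscr{B}_{\rm c}^{(k)}\llbracket\cdot\rrbracket:\mathbb{R}^{n_{\rm c}}\to\mathbb{R}^{n_{\rm c}}$, $k=1,\ldots,\nu$, are arbitrary mappings.
\end{itemize}

The two-level setting of~\cite{Xu2021} has $n_{\rm s}<n$. We also admit $n_{\rm s}=n$, so that two-grid methods need no separate proof. Algorithm~\ref{alg:iTL} describes one cycle for~\eqref{system}, started from $\mathbf{u}^{(0)}\in\mathbb{R}^{n}$.

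\begin{algorithm}[!htbp]
\caption{\ \textbf{Inexact two-level method}}\label{alg:iTL}
\begin{algorithmic}[1]
\State Presmoothing: $\mathbf{u}^{(1)}\gets\mathbf{u}^{(0)}+SM_{\rm s}^{-1}S^{T}\big(\mathbf{f}-A\mathbf{u}^{(0)}\big)$
\State Restriction: $\mathbf{r}_{\rm c}\gets P^{T}\big(\mathbf{f}-A\mathbf{u}^{(1)}\big)$, \ $\mathbf{e}_{\rm c}^{(0)}\gets\mathbf{0}$
\State Inner iteration: $\mathbf{e}_{\rm c}^{(k)}\gets\mathbf{e}_{\rm c}^{(k-1)}+\mathscr{B}_{\rm c}^{(k)}\big\llbracket\mathbf{r}_{\rm c}-A_{\rm c}\mathbf{e}_{\rm c}^{(k-1)}\big\rrbracket$ for $k=1,\ldots,\nu$
\State Prolongation: $\mathbf{u}^{(2)}\gets\mathbf{u}^{(1)}+P\mathbf{e}_{\rm c}^{(\nu)}$
\State Postsmoothing: $\mathbf{u}_{\rm ITL}\gets\mathbf{u}^{(2)}+SM_{\rm s}^{-T}S^{T}\big(\mathbf{f}-A\mathbf{u}^{(2)}\big)$
\end{algorithmic}
\end{algorithm}

Let $\mathbf{r}_{k}=\mathbf{r}_{\rm c}-A_{\rm c}\mathbf{e}_{\rm c}^{(k)}$ be the inner residuals. The accuracy condition is that, for some $\varepsilon_{1},\ldots,\varepsilon_{\nu}\in[0,1)$,
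\begin{equation}\label{accuracy}
\big\|A_{\rm c}^{-1}\mathbf{r}_{k-1}-\mathscr{B}_{\rm c}^{(k)}\llbracket\mathbf{r}_{k-1}\rrbracket\big\|_{A_{\rm c}}\leq\varepsilon_{k}\|\mathbf{r}_{k-1}\|_{A_{\rm c}^{-1}}\quad\forall\,k=1,\ldots,\nu.
\end{equation}
We put $\varepsilon=\varepsilon_{1}\cdots\varepsilon_{\nu}$.

Presmoothing and postsmoothing multiply the error by
\begin{displaymath}
T=I-SM_{\rm s}^{-1}S^{T}A\quad\text{and}\quad T^{*}=I-SM_{\rm s}^{-T}S^{T}A,
\end{displaymath}
respectively. The matrices
\begin{displaymath}
\varPi_{A}=PA_{\rm c}^{-1}P^{T}A\quad\text{and}\quad Q=I-\varPi_{A}
\end{displaymath}
are the $A$-orthogonal projections onto $\Range(P)$ and onto its $A$-orthogonal complement. With the SPD matrix $\widetilde{M}_{\rm s}=M_{\rm s}^{T}(M_{\rm s}+M_{\rm s}^{T}-A_{\rm s})^{-1}M_{\rm s}$, define
\begin{equation}\label{K-TL}
K_{\rm TL}=\sup_{\mathbf{v}\in\Range(Q)\backslash\{0\}}\ \inf_{\mathbf{v}_{\rm s}:\,QS\mathbf{v}_{\rm s}=\mathbf{v}}\frac{\|\mathbf{v}_{\rm s}\|_{\widetilde{M}_{\rm s}}^{2}}{\|\mathbf{v}\|_{A}^{2}}.
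\end{equation}
Since $\rank(S\,\ P)=n$, the matrix $QS$ maps onto $\Range(Q)$ and has a linear right inverse there. Hence $K_{\rm TL}$ is finite. When $\rank(S^{T}AP)=n_{\rm c}$, we also define
\begin{equation}\label{mu}
\mu_{\rm TL}=\lambda_{\min}^{+}\big(S\widetilde{M}_{\rm s}^{-1}S^{T}A\varPi_{A}\big).
\end{equation}

The result to be proved is the following.

\begin{theorem}[{Xu~\cite[Theorem~3.5]{Xu2021}}]\label{thm:Xu}
Under the above assumptions and~\eqref{accuracy}, the output of Algorithm~{\rm\ref{alg:iTL}} obeys
\begin{displaymath}
\|\mathbf{u}-\mathbf{u}_{\rm ITL}\|_{A}\leq\sigma_{\rm ITL}\big\|\mathbf{u}-\mathbf{u}^{(0)}\big\|_{A},
\end{displaymath}
with $\sigma_{\rm ITL}$ as in~\eqref{sigma}.
\end{theorem}

\subsection{Two-grid methods}\label{subsec:TG}

The two-grid case is $S=I$, in which we write $\widetilde{M}$ for $\widetilde{M}_{\rm s}$. Its usual constant is
\begin{displaymath}
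K_{\rm TG}=\max_{\mathbf{v}\in\mathbb{R}^{n}\backslash\{0\}}\ \min_{\mathbf{v}_{\rm c}\in\mathbb{R}^{n_{\rm c}}}\frac{\|\mathbf{v}-P\mathbf{v}_{\rm c}\|_{\widetilde{M}}^{2}}{\|\mathbf{v}\|_{A}^{2}}.
\end{displaymath}
Replacing $\mathbf{v}$ by $Q\mathbf{v}$ preserves the minimum of the numerator and does not increase the denominator, so the maximum may be taken over $\Range(Q)\backslash\{0\}$. For such $\mathbf{v}$, the solutions of $Q\mathbf{v}_{\rm s}=\mathbf{v}$ are exactly the vectors $\mathbf{v}-P\mathbf{v}_{\rm c}$. Thus $K_{\rm TG}=K_{\rm TL}$.

\section{Convergence analysis}\label{sec:conv}

We first prove Theorem~\ref{thm:Xu} in a sharper form, and then treat the method without postsmoothing. In this section and the next, we write
\begin{displaymath}
\mathbf{e}=\mathbf{u}-\mathbf{u}^{(0)}\quad\text{and}\quad\mathbf{w}=\mathbf{u}-\mathbf{u}^{(1)}=T\mathbf{e}.
\end{displaymath}

\subsection{Convergence of Algorithm~\ref{alg:iTL}}

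An exact coarse correction would replace $\mathbf{w}$ by $Q\mathbf{w}$. The first lemma, which is the main step, describes the inexact correction.

\begin{lemma}\label{lem:split}
If~\eqref{accuracy} holds, then
\begin{equation}\label{split}
\mathbf{u}-\mathbf{u}^{(2)}=(1-\varepsilon)Q\mathbf{w}+\mathbf{z}\quad\text{with}\quad\|\mathbf{z}\|_{A}\leq\varepsilon\|\mathbf{w}\|_{A}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf{d}_{k}=A_{\rm c}^{-1}\mathbf{r}_{\rm c}-\mathbf{e}_{\rm c}^{(k)}=A_{\rm c}^{-1}\mathbf{r}_{k}$. By step~3 of the algorithm, \eqref{accuracy} says precisely that $\|P\mathbf{d}_{k}\|_{A}\leq\varepsilon_{k}\|P\mathbf{d}_{k-1}\|_{A}$. Since $\mathbf{r}_{\rm c}=P^{T}A\mathbf{w}$, we have $P\mathbf{d}_{0}=\varPi_{A}\mathbf{w}$. Therefore
\begin{equation}\label{orth}
\mathbf{u}-\mathbf{u}^{(2)}=Q\mathbf{w}+P\mathbf{d}_{\nu}\quad\text{and}\quad\|P\mathbf{d}_{\nu}\|_{A}\leq\varepsilon\|\varPi_{A}\mathbf{w}\|_{A}.
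\end{equation}
Take $\mathbf{z}=\varepsilon Q\mathbf{w}+P\mathbf{d}_{\nu}$. Its two terms are $A$-orthogonal, so
\begin{displaymath}
\|\mathbf{z}\|_{A}^{2}\leq\varepsilon^{2}\|Q\mathbf{w}\|_{A}^{2}+\varepsilon^{2}\|\varPi_{A}\mathbf{w}\|_{A}^{2}=\varepsilon^{2}\|\mathbf{w}\|_{A}^{2}.\qedhere
\end{displaymath}
\end{proof}

The second lemma relates the constants~\eqref{K-TL} and~\eqref{mu} to the smoother. Its statements are known: (ii) is one half of~\cite[Theorem~4.1]{FVZ2005}, and (iii) corresponds to one half of~\cite[Lemma~3.4]{Xu2021}. We derive all three from the standard energy identity for a smoothing step.

\begin{lemma}\label{lem:smoother}
The following estimates hold:
\begin{itemize}
\item[(i)] $\|T\|_{A}\leq 1$;
\item[(ii)] $\|QT\|_{A}^{2}\leq 1-1/K_{\rm TL}$;
\item[(iii)] $\|\varPi_{A}T\|_{A}^{2}\leq 1-\mu_{\rm TL}$, provided that $\rank(S^{T}AP)=n_{\rm c}$.
\end{itemize}
\end{lemma}

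\begin{proof}
Taking adjoints, we see that the three norms are those of $T^{*}$ restricted to $\mathbb{R}^{n}$, $\Range(Q)$, and $\Range(P)$, respectively. Multiplying out gives $TT^{*}=I-R$ with $R=S\widetilde{M}_{\rm s}^{-1}S^{T}A$. Hence
\begin{equation}\label{energy}
\|T^{*}\mathbf{v}\|_{A}^{2}=\|\mathbf{v}\|_{A}^{2}-\langle R\mathbf{v},\mathbf{v}\rangle_{A},\quad\text{where}\quad\langle R\mathbf{v},\mathbf{v}\rangle_{A}=\|S^{T}A\mathbf{v}\|_{\widetilde{M}_{\rm s}^{-1}}^{2}.
\end{equation}
This proves (i).

If $\mathbf{v}=QS\mathbf{v}_{\rm s}\neq\mathbf{0}$, then the Cauchy--Schwarz inequality gives
\begin{displaymath}
\|\mathbf{v}\|_{A}^{4}=\big(\mathbf{v}_{\rm s}^{T}S^{T}A\mathbf{v}\big)^{2}\leq\|\mathbf{v}_{\rm s}\|_{\widetilde{M}_{\rm s}}^{2}\langle R\mathbf{v},\mathbf{v}\rangle_{A}.
\end{displaymath}
Taking the infimum over $\mathbf{v}_{\rm s}$ yields $\langle R\mathbf{v},\mathbf{v}\rangle_{A}\geq\|\mathbf{v}\|_{A}^{2}/K_{\rm TL}$ on $\Range(Q)$, and (ii) follows from~\eqref{energy}.

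Finally, $\varPi_{A}R\varPi_{A}$ is $A$-self-adjoint and has the same eigenvalues as $R\varPi_{A}^{2}=R\varPi_{A}$. It vanishes on $\Range(Q)$, and it is positive definite on $\Range(P)$ when $S^{T}AP$ is injective. In that case its least eigenvalue on $\Range(P)$ is $\mu_{\rm TL}$, so $\langle R\mathbf{v},\mathbf{v}\rangle_{A}\geq\mu_{\rm TL}\|\mathbf{v}\|_{A}^{2}$ there. Now~\eqref{energy} gives (iii).
\end{proof}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~{\rm\ref{subsec:TL}} and~\eqref{accuracy}, the output of Algorithm~{\rm\ref{alg:iTL}} obeys
\begin{equation}\label{main}
\|\mathbf{u}-\mathbf{u}_{\rm ITL}\|_{A}\leq\widehat{\sigma}\big\|\mathbf{u}-\mathbf{u}^{(0)}\big\|_{A},\qquad\widehat{\sigma}=(1-\varepsilon)\bigg(1-\frac{1}{K_{\rm TL}}\bigg)+\varepsilon\|T\|_{A}^{2}.
\end{equation}
Moreover, $\widehat{\sigma}\leq 1-(1-\varepsilon)/K_{\rm TL}$ and $\widehat{\sigma}\leq\sigma_{\rm ITL}$. In particular, Theorem~{\rm\ref{thm:Xu}} holds.
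\end{theorem}

\begin{proof}
Applying $T^{*}$ to~\eqref{split} gives
\begin{equation}\label{error}
\mathbf{u}-\mathbf{u}_{\rm ITL}=(1-\varepsilon)(QT)^{*}(QT)\mathbf{e}+T^{*}\mathbf{z}.
\end{equation}
The first term has norm at most $(1-\varepsilon)\|QT\|_{A}^{2}\|\mathbf{e}\|_{A}$, and the second has norm at most $\varepsilon\|T\|_{A}^{2}\|\mathbf{e}\|_{A}$. Thus~\eqref{main} follows from Lemma~\ref{lem:smoother}(ii).

Put $q=1-1/K_{\rm TL}$, which is nonnegative by Lemma~\ref{lem:smoother}(ii). By Lemma~\ref{lem:smoother}(i),
\begin{displaymath}
\widehat{\sigma}\leq(1-\varepsilon)q+\varepsilon=1-\frac{1-\varepsilon}{K_{\rm TL}}\leq q+\varepsilon.
\end{displaymath}
If $\rank(S^{T}AP)=n_{\rm c}$, then Pythagoras' theorem and Lemma~\ref{lem:smoother}(ii), (iii) give
\begin{displaymath}
\|T\|_{A}^{2}\leq\|QT\|_{A}^{2}+\|\varPi_{A}T\|_{A}^{2}\leq q+1-\mu_{\rm TL},
\end{displaymath}
and hence $\widehat{\sigma}\leq q+\varepsilon(1-\mu_{\rm TL})$.
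\end{proof}

\begin{remark}\label{rem:proper}
If $n_{\rm s}<n$, then $T$ fixes the nonzero subspace $\Null(S^{T}A)$, so $\|T\|_{A}=1$ and $\widehat{\sigma}=1-(1-\varepsilon)/K_{\rm TL}$. In the two-level setting of~\cite{Xu2021}, this single factor is therefore at least as good as both cases of~\eqref{sigma}. It is obtained without Lemma~\ref{lem:smoother}(iii), which serves only to recover the original form of the estimate.
\end{remark}

Specializing to two-grid methods, we obtain a sharper form of~\cite[Corollary~3.6]{Xu2021}.

\begin{corollary}\label{cor:TG}
If $S=I$ and~\eqref{accuracy} holds, then~\eqref{main} holds with
\begin{displaymath}
\widehat{\sigma}=1-\frac{1-\varepsilon}{K_{\rm TG}}-\varepsilon\lambda_{\min}\big(\widetilde{M}^{-1}A\big)\leq 1-\frac{1}{K_{\rm TG}}+\varepsilon\Big(1-\lambda_{\min}^{+}\big(\widetilde{M}^{-1}A\varPi_{A}\big)\Big).
\end{displaymath}
\end{corollary}

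\begin{proof}
Here $K_{\rm TL}=K_{\rm TG}$ and $\rank(AP)=n_{\rm c}$, while~\eqref{energy} gives $\|T\|_{A}^{2}=1-\lambda_{\min}(\widetilde{M}^{-1}A)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Convergence of Algorithm~\ref{alg:iTL} without postsmoothing}

For completeness, we also derive~\cite[Theorems~3.7 and~3.8]{Xu2021}. The argument is a condensed form of the one for~\cite[Theorem~4.1]{Xu2022}.

\begin{theorem}\label{thm:nopost}
Under the assumptions of Section~{\rm\ref{subsec:TL}} and~\eqref{accuracy},
\begin{displaymath}
\big\|\mathbf{u}-\mathbf{u}^{(2)}\big\|_{A}^{2}\leq\bigg(1-\frac{1-\varepsilon^{2}}{K_{\rm TL}}-\varepsilon^{2}\big(1-\|T\|_{A}^{2}\big)\bigg)\big\|\mathbf{u}-\mathbf{u}^{(0)}\big\|_{A}^{2}.
\end{displaymath}
The quantity $1-\|T\|_{A}^{2}$ equals $0$ if $n_{\rm s}<n$, and it equals $\lambda_{\min}(\widetilde{M}^{-1}A)$ if $S=I$.
\end{theorem}

\begin{proof}
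By~\eqref{orth} and Pythagoras' theorem,
\begin{displaymath}
\big\|\mathbf{u}-\mathbf{u}^{(2)}\big\|_{A}^{2}\leq\|Q\mathbf{w}\|_{A}^{2}+\varepsilon^{2}\|\varPi_{A}\mathbf{w}\|_{A}^{2}=(1-\varepsilon^{2})\|QT\mathbf{e}\|_{A}^{2}+\varepsilon^{2}\|T\mathbf{e}\|_{A}^{2}.
\end{displaymath}
Now use Lemma~\ref{lem:smoother}(ii). The two values of $\|T\|_{A}$ were found in Remark~\ref{rem:proper} and in the proof of Corollary~\ref{cor:TG}.
\end{proof}

\section{Examples}\label{sec:ex}

We consider two kinds of coarse solver. The first attains the bound~\eqref{main} for exact local solves, and the second is accurate only in the mean. Neither is needed for the proofs above.

\subsection{A damped coarse solver}

Let $n_{\rm s}<n$, $M_{\rm s}=A_{\rm s}$, $\nu=1$, and $\mathscr{B}_{\rm c}^{(1)}\llbracket\mathbf{r}\rrbracket=(1-\varepsilon)A_{\rm c}^{-1}\mathbf{r}$ with $\varepsilon\in[0,1)$. Then~\eqref{accuracy} holds with equality, $T$ is a nonzero $A$-orthogonal projection, and
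\begin{displaymath}
\mathbf{u}-\mathbf{u}_{\rm ITL}=\big((1-\varepsilon)TQT+\varepsilon T\big)\mathbf{e}.
\end{displaymath}
The matrix $TQT$ is $A$-self-adjoint and positive semidefinite, and its range lies in $\Range(T)$. It therefore has an eigenvector $\mathbf{e}\in\Range(T)$ with eigenvalue $\|TQT\|_{A}$. The identity $\|T^{*}QT\|_{A}=1-1/K_{\rm TL}$ of~\cite[Theorem~4.1]{FVZ2005} shows that, for this initial error,
\begin{displaymath}
\mathbf{u}-\mathbf{u}_{\rm ITL}=\bigg(1-\frac{1-\varepsilon}{K_{\rm TL}}\bigg)\mathbf{e}.
\end{displaymath}
So~\eqref{main} is attained for all admissible $A$, $S$, $P$, and $\varepsilon$ whenever $n_{\rm s}<n$ and $M_{\rm s}=A_{\rm s}$.

The inequality $\widehat{\sigma}\leq\sigma_{\rm ITL}$ can be strict. Take $A=I_{4}$, $M_{\rm s}=I_{2}$,
\begin{displaymath}
S=\begin{pmatrix}1&0\\0&0\\0&1\\0&0\end{pmatrix},\quad\text{and}\quad
P=\frac{1}{2}\begin{pmatrix}\sqrt{3}&0\\1&0\\0&1\\0&\sqrt{3}\end{pmatrix}.
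\end{displaymath}
Then $(QS)^{T}QS=\operatorname{diag}(1/4,3/4)$ and $(S^{T}P)^{T}S^{T}P=\operatorname{diag}(3/4,1/4)$, so $K_{\rm TL}=4$ and $\mu_{\rm TL}=1/4$. Hence $\widehat{\sigma}=(3+\varepsilon)/4$, whereas $\sigma_{\rm ITL}=(3+3\varepsilon)/4$ is at least one for $\varepsilon\geq 1/3$.

\subsection{Randomized coarse solvers}

Fix $\mathbf{u}^{(0)}$, and replace~\eqref{accuracy} by the mean-square condition
\begin{displaymath}
\mathbb{E}\Big[\big\|A_{\rm c}^{-1}\mathbf{r}_{\rm c}-\mathbf{e}_{\rm c}^{(\nu)}\big\|_{A_{\rm c}}^{2}\Big]\leq\varepsilon^{2}\|\mathbf{r}_{\rm c}\|_{A_{\rm c}^{-1}}^{2}\quad\text{for some }\varepsilon\in[0,1).
\end{displaymath}
For example, $\ell\geq 1$ steps of randomized coordinate descent, with probabilities proportional to the diagonal entries of $A_{\rm c}$, satisfy this with $\varepsilon^{2}=(1-\lambda_{\min}(A_{\rm c})/\tr(A_{\rm c}))^{\ell}$; see~\cite{LL2010}. The orthogonality in the proof of Lemma~\ref{lem:split} holds for every outcome, so $\mathbb{E}\big[\|\mathbf{z}\|_{A}^{2}\big]\leq\varepsilon^{2}\|\mathbf{w}\|_{A}^{2}$. Minkowski's inequality applied to~\eqref{error} then gives
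\begin{displaymath}
\Big(\mathbb{E}\big[\|\mathbf{u}-\mathbf{u}_{\rm ITL}\|_{A}^{2}\big]\Big)^{\frac{1}{2}}\leq\widehat{\sigma}\big\|\mathbf{u}-\mathbf{u}^{(0)}\big\|_{A}.
\end{displaymath}

\section{Conclusions}\label{sec:con}

For SPD systems, a Galerkin coarse correction with relative energy error at most $\varepsilon<1$ is a convex combination of the exact correction and a step that does not increase the energy norm of the error. Together with the energy identity for the smoother, this proves the estimates of~\cite{Xu2021} without any appeal to earlier two-level theory. It also shows that, under the assumptions of Section~\ref{subsec:TL}, the symmetric cycle reduces the error by at least the factor $1-(1-\varepsilon)/K_{\rm TL}$ for every such coarse solver.

\end{document}
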